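# WHAT GRAPH NEURAL TANGENT KERNELS REMEMBER: TERMINAL ATOMS RESTORE WEISFEILER–LEMAN POWER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The graph neural tangent kernel (GNTK) with self-loops, symmetric normalization, bias-free ReLU layers and mean readout can confuse different arrangements of node attributes at every depth. A recent construction of such collisions was motivated by molecules, but it uses regular graphs. We ask whether the loss survives in graphs with terminal atoms. Suppose that the leaves of a connected graph form a zero forcing set and that at least two attributes occur. We prove that on such graphs, at polynomial depth, the unmodified GNTK distinguishes exactly what the colour proportions of the Weisfeiler–Leman test distinguish. Its Gram matrix on inequivalent graphs is positive definite. In particular, it is a complete invariant of trees with at least two attributes, although with one attribute its normalized last-layer kernel is constant. We classify the graphs in this class whose node representations stay coarser than the Weisfeiler–Leman colouring; only three shapes have valence at most four. Outside the class, we give two crown ether skeletons that defeat both the GNTK and its fixed-memory extension. Attaching one marked leaf to every vertex restores Weisfeiler–Leman power on all connected graphs.

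## 1 INTRODUCTION

Consider a nine-membered ring made of three units –CHR–CH₂–O–, where the substituents R are fluorine, chlorine and bromine. The two cyclic orders of the halogens give different molecules. With hydrogens omitted, their graphs have identical GNTK representations at every depth. With hydrogens included, the same kernel separates them. The hydrogens are determined by valence and add no chemical information, but they change what the kernel can retain.

Anonymous (2027) constructed graph pairs on which this GNTK collides at all depths, even though their attribute moments

$$M_p(G)=\frac1{|V_G|}X_G^\top P_G^pX_G \tag{1}$$

differ. Here $X_G$ holds the node attributes and $P_G$ is the normalized propagation matrix. That work calls the failure *aggregation blindness* and proposes Fixed-Memory GNTK (FM-GNTK), which adds a kernel on the moments. Its collision examples and its separation criterion concern regular graphs. The molecular pairs it tests numerically are all separated without memory.

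We ask whether there is a structural reason for this: **do terminal atoms prevent aggregation blindness?** The usual Weisfeiler–Leman (WL) argument gives no answer, for three reasons. A layer mixes a vertex's own state with those of its neighbours. Propagation may be singular. Finally, a bias-free ReLU is positively homogeneous, so pooling cannot tell apart vertices whose states differ only in scale. We show that leaves overcome all three difficulties whenever they form a zero forcing set.

Our contributions are:

- **An exact expressivity theorem.** On these graphs the GNTK has precisely WL power, provided two attributes occur. There is no restriction on degrees.
- **The exceptions and the role of memory.** We classify the node-level exceptions. Fixed memory is strictly weaker than the GNTK inside the class, and it fails to repair some collisions outside it.
- **A repair for all connected graphs.** Adding marked leaves to the input gives strictly more separating power than FM-GNTK.

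## 2 BACKGROUND AND RELATED WORK

**Graph convolutions and colour refinement.** Message-passing networks attain WL power when their updates retain the central vertex's state (Xu et al., 2019; Morris et al., 2019). Geerts et al. (2021) show that the convolution of Kipf & Welling (2017) cannot match WL round for round, and that a tunable self-weight restores this ability. Wang & Zhang (2022) obtain node-level universality of spectral filters under assumptions on eigenvalues and input frequencies. We keep the layer fixed and make no spectral assumption. The closest result for this version of the GNTK (Du et al., 2019) is Theorem 15 of Anonymous (2027), which describes separation on regular graphs through neighbourhood types. Our Lemma 7 adapts its argument to irregular graphs. The remaining proofs identify the resulting types with WL colours.

**Linear statistics and zero forcing.** Walk statistics are powerful on random graphs. They give canonical labellings (Verbitsky & Zhukovskii, 2023), and the generalized spectrum determines almost every graph (Xiang, 2026). Our theorem holds for every graph in its class, including trees on which all attribute moments fail. Zero forcing was introduced to bound matrix nullity (AIM, 2008) and to control quantum networks (Burgarth & Giovannetti, 2007). We use its standard propagation argument for linear equations, and also apply it to vertex partitions. The alternating partitions in our proof are reminiscent of the period-two theorem for symmetric threshold networks (Goles & Olivos, 1980).

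## 3 INTERACTION RETENTION ON LEAF-FORCED GRAPHS

**Setup.** Graphs are finite, simple and connected, with one-hot attributes $x_v$. Write $N[v]$ for the closed neighbourhood and $d_v=|N[v]|$ for the *closed degree*, so a leaf has $d_v=2$. Set $P_{uv}=(d_ud_v)^{-1/2}$ if $u\in N[v]$, and $P_{uv}=0$ otherwise. Starting from $\Sigma_0=\Theta_0=X_GX_H^\top$, define

$$S_t=P_G\Sigma_{t-1}P_H^\top,\qquad \Sigma_t=\mathcal C(S_t),\qquad \Theta_t=\Sigma_t+\dot{\mathcal C}(S_t)\odot(P_G\Theta_{t-1}P_H^\top). \tag{2}$$

Here $\mathcal C$ and $\dot{\mathcal C}$ are the He-scaled ReLU covariance and derivative maps. The kernel $k_L(G,H)$ is the mean entry of $\Theta_L$. The matrix $\Sigma_t$ contains the inner products of the node states

$$h_v^0=x_v,\qquad h_v^{t+1}=\varphi\Big(\sum_uP_{vu}h_u^t\Big),$$

where $\varphi(z)$ is the function $w\mapsto\sqrt2\max\{0,\langle w,z\rangle\}$ in Gaussian $L^2$.

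Two graphs *collide* under a kernel if their diagonally normalized representations coincide. FM-GNTK is a convex combination of normalized versions of $\sum_{t\le L}\alpha_tk_t$ and $\sum_p\beta_p\langle M_p(G),M_p(H)\rangle_F$, with nonnegative weights.

A partition is *equitable* if vertices in one class have equally many neighbours in each class. The *stable colouring*, computed by WL, is the coarsest equitable partition that respects attributes. Write $G\equiv H$ if every stable colour of $G\sqcup H$ occupies the same proportion of both graphs. Proportions are the appropriate comparison under mean readout.

**Definition 1 (Leaf-forced graph).** A vertex set $Z$ is *closed* if no vertex of $Z$ has exactly one neighbour outside $Z$. A graph is *leaf-forced* if the only closed set containing all leaves is the whole vertex set. It is *admissible* if it is leaf-forced and has at least two different attributes.

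Leaf-forced means that the leaves form a zero forcing set. To test this, mark the leaves and repeatedly mark the only unmarked neighbour of a marked vertex.

Every tree with at least two vertices is leaf-forced. More generally, it suffices that each cycle contain an edge whose two ends are adjacent to leaves. To see this, suppose that $F\ne\emptyset$ is the complement of a closed set containing the leaves. No vertex of $F$ is adjacent to a leaf. The edges meeting $F$ form a subgraph of minimum degree at least two, and any cycle in it violates the condition. Thus a molecular graph with explicit hydrogens qualifies if every cycle has two adjacent hydrogen-bearing atoms.

### 3.1 Exact separation

**Theorem 1 (The GNTK has WL power on admissible graphs).** *Consider admissible graphs with at most $n$ vertices, and let $L\ge100n^4$. Two such graphs collide under $k_L$ if and only if $G\equiv H$. For any finite family of pairwise inequivalent such graphs, the Gram matrix of $k_L$ is positive definite.*

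**Mechanism of the separation.** The directions of the node states yield two partitions, one for even layers and one for odd layers. Leaves first force the scale of each state to be determined by its class and degree. The factor $1/\sqrt2$ in the normalization then helps to distinguish leaves from other vertices. Outside two explicit families, the even and odd partitions agree on leaves, and zero forcing spreads this agreement through the graph. Appendix A gives the proof.

**Corollary 2 (Trees, memory and classification).** *Under the assumptions of Theorem 1:*

1. *Two trees collide only if they are isomorphic as attributed graphs.*
2. *If $M_p(G)\ne M_p(H)$ for some $p$, then $k_L$ separates $G$ and $H$.*
3. *Every binary labelling of pairwise inequivalent graphs has a perfect linear separator in the feature space of $k_L$.*

*Proof.* Equivalent trees have the same average degree $2-2/|V|$, and hence the same size. Colour refinement identifies attributed trees (Immerman & Lander, 1990). The rows of $P^pX$ depend only on stable colours, so equivalent graphs have equal moments. Finally, a positive definite Gram matrix interpolates any labels. □

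The node-level statement has two families of exceptions. In both, the leaves carry one attribute. All other vertices, called inner vertices, carry a second attribute and have a common closed degree $2m\ge4$.

- In a **flat** graph, every inner vertex has $m$ leaf neighbours. We include a single edge with two attributes as the case $m=1$.
- An **alternating** graph has two kinds of inner vertices. A vertex of the first kind has $m$ leaf neighbours and exactly one neighbour of the second kind. Every neighbour of a vertex of the second kind is of the first kind.

**Theorem 3 (Node-level classification).** *Let $G$ be admissible with $n$ vertices, and let $L\ge100n^4$. The partition of its vertices by the direction of $h_v^L$ equals the stable colouring if and only if $G$ is neither flat nor alternating.*

For $m\ge3$, both families contain cycles and vertices of degree at least five. Among trees, and among graphs of valence at most four, there are therefore exactly three exceptional shapes: a heteronuclear diatomic, ethylene $\mathrm{C_2H_4}$, and trimethylenemethane $\mathrm{C(CH_2)_3}$. Theorem 1 holds for these too.

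### 3.2 What fixed memory misses

Corollary 2 shows that memory adds no distinction on admissible graphs at sufficient depth. It also misses some distinctions at every order, as the parity idea of Cai et al. (1992) shows.

**Proposition 4 (An acyclic memory collision).** *Two nonisomorphic admissible trees with 13 vertices and maximum degree four have equal moments $M_p$ for all $p\ge0$.*

*Proof.* Join four paths of three vertices to a centre with attribute 0. Read outward, give the paths attributes $000,011,101,110$ in one tree and $111,100,010,001$ in the other. The entry $(P^p)_{uv}$ depends only on the depths of $u,v$ and on whether they lie on the same path. The two word lists have the same distributions on single positions and on pairs of positions. The attribute pairs of each kind therefore have equal counts. □

**Proposition 5 (A collision of both branches).** *Two inequivalent graphs with 12 vertices, one cycle and maximum degree three collide under FM-GNTK for all depths, orders and weights.*

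*Proof.* Take the cycle $c_1a_1b_1c_2a_2b_2c_3a_3b_3$. Give the $c_i$ attribute C, and attach leaves F, Cl, Br to them in that order. Let $X$ assign C to each $a_i$ and O to each $b_i$, and let $X'$ do the reverse.

All $a_i,b_i$ have closed degree three, and each closed neighbourhood contains equally many $a$'s and $b$'s. Hence $PX=PX'$. Every layer $t\ge1$ depends on the input only through this product, and the attribute counts agree at layer zero. For $p\ge1$, symmetry of $P$ gives

$$X^\top P^pX=X^\top P^pX'=X'^\top P^pX'.$$

The zeroth moments also agree.

The unique oxygen at distance two from F is at distance three from Br under $X$, and at distance five under $X'$. A stable colour determines the distance to each attribute, so the graphs are inequivalent. □

These are the skeletons from the introduction. Restoring their hydrogens makes them admissible, and Theorem 1 then separates them.

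## 4 LEAF-AUGMENTED GNTK

Let $G^\bullet$ be obtained by attaching one new leaf to every vertex of $G$. All new leaves receive a common attribute reserved for this purpose. Define

$$k_L^\bullet(G,H)=k_L(G^\bullet,H^\bullet). \tag{3}$$

**Corollary 6 (WL power on all connected graphs).** *For connected attributed graphs with at most $n$ vertices and $L\ge1600n^4$, the kernel $k_L^\bullet$ collides exactly on equivalent graphs. It is positive definite on every finite family of pairwise inequivalent graphs.*

*Proof.* Each $G^\bullet$ is admissible and has at most $2n$ vertices. Adding the leaves does not change the stable partition of the original vertices, and the colour of a new leaf corresponds to the colour of its neighbour. Thus $G^\bullet\equiv H^\bullet$ exactly when $G\equiv H$. Apply Theorem 1. □

Both branches of FM-GNTK are invariant under $\equiv$. The augmented kernel therefore separates every connected pair that FM-GNTK separates, as well as the pair in Proposition 5. Each node-pair matrix in (2) becomes four times larger.

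## 5 EXACT CHECKS

**Two attributes are necessary.** With one attribute, all node states are positive multiples of one vector, and $\Theta_L=(L+1)\Sigma_L$. The normalized kernel $k_L$ is then identically one. In particular, it confuses all carbon-only trees. Once each tree contains even one different atom, Corollary 2 applies.

**The exceptions occur.** In a flat graph, half of every closed neighbourhood carries each attribute, and degrees are constant on each attribute. From layer one onward there is one state direction, although there are two stable colours. In an alternating graph, leaves and first-kind vertices have the same direction at odd layers. The two kinds of inner vertices have the same direction at even layers. Its three stable colours are never all separated.

**Depth must grow.** Take a path with $4L+5$ vertices and a single vertex of a different attribute, placed at position $2L+2$ or $2L+3$. No ball of radius $L$ contains both that vertex and an endpoint. The two trees have the same multiset of such balls, with degrees recorded, so they collide through depth $L$.

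## 6 DISCUSSION AND CONCLUSION

Terminal atoms rule out all-depth aggregation blindness when they form a zero forcing set and two atom types occur. Deleting hydrogens can reduce the expressivity of this kernel even when it removes no chemical information.

These results concern exact separation. They do not bound margins or predict accuracy at the small depths used in benchmarks, where memory may still help. The depth required on admissible graphs lies between $\Omega(n)$ and $O(n^4)$, and we have not tried to optimize the upper bound.

## REPRODUCIBILITY STATEMENT

No experiments are reported. All examples can be checked by hand, and Appendix A contains the remaining proofs.

## AI USE STATEMENT

This paper was produced by an AI system. Its proofs have not been machine-checked.

## A PROOFS AND DERIVATIONS

### A.1 Weighted types and ReLU features

Let $W$ average over closed neighbourhoods: $(Wa)(v)=d_v^{-1}\sum_{u\in N[v]}a(u)$. It is self-adjoint for the inner product with weights $d_v$. Put

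$$f_v=x_v/\sqrt{d_v},\qquad \rho_0(v)=1/\sqrt{d_v},\qquad \rho_t=W^t\rho_0.$$

The vector $f_v$ determines the attribute and degree of $v$. On each connected graph, $W$ is a primitive stochastic matrix, so $\rho_t$ tends to a positive constant.

Define the *type* $\tau_0(v)$ to be the attribute of $v$. The type $\tau_{t+1}(v)$ is the following probability vector on layer-$t$ types:

$$\tau_{t+1}(v)[\gamma]=\frac{\sum_{u\in N[v],\ \tau_t(u)=\gamma}\rho_t(u)}{\sum_{u\in N[v]}\rho_t(u)}. \tag{4}$$

Three facts follow directly from (4).

- Types are functions of stable colours.
- Graphs that share a type at one layer share a type at every earlier layer. If they share all their types, they also do so at earlier layers.
- If $a/\rho_t$ is a function of $\tau_t$, then $Wa/\rho_{t+1}$ is a function of $\tau_{t+1}$.

**Lemma 7.** *On any finite family of graphs, $h_v^t=\sqrt{d_v}\,\rho_t(v)\,\psi_{\tau_t(v)}$, where the vectors $\psi_\gamma$ for distinct layer-$t$ types are linearly independent.*

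*Proof.* This holds for $t=0$. If it holds at $t$, then

$$\sum_uP_{vu}h_u^t=\sqrt{d_v}\,\rho_{t+1}(v)\sum_\gamma\tau_{t+1}(v)[\gamma]\,\psi_\gamma.$$

Distinct probability vectors give nonzero, pairwise noncollinear sums on the right. Their images under $\varphi$ are linearly independent (Anonymous, 2027, Lemma 13). Indeed, each ridge function is nondifferentiable on its own hyperplane, and all the others are smooth near a generic point of that hyperplane. Positive homogeneity of $\varphi$ completes the induction. □

### A.2 An even and an odd partition

A function is *measurable* for a partition if it is constant on each class. Partition indices below are read modulo two. The $\pi_t$-*profile* of $v$ is the vector $(|N[v]\cap C|/d_v)_{C\in\pi_t}$.

**Lemma 8.** *A disjoint union of graphs with $\nu\ge2$ vertices has partitions $\pi_0,\pi_1$ with the following properties, where $t\ge1$ is arbitrary.*

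- **(a)** *At three consecutive layers $2j,2j+1,2j+2$, with $1\le j\le3\nu^4$, the type partitions are $\pi_0,\pi_1,\pi_0$.*
- **(b)** *For each $C\in\pi_t$, the function $W(\rho_t\mathbf1_C)/\rho_{t+1}$ is $\pi_{t+1}$-measurable.*
- **(c)** *The function $W^tf/\rho_t$ is $\pi_t$-measurable.*
- **(d)** *Vertices in one class of $\pi_{t+1}$ have the same $\pi_t$-profile.*

*Proof.* Set $\mu=\nu(\nu+1)/2$. On either parity of $i\ge1$, a bilinear expression in $W^ia$ and $W^ib$ is a combination of at most $\mu$ functions $|\lambda\lambda'|^i$, where $\lambda,\lambda'$ are nonzero eigenvalues of $W$. By repeated use of Rolle's theorem, it either vanishes throughout that parity or has fewer than $\mu$ zeros there.

Suppose that $\tau_t(u)\ne\tau_t(v)$ with $t\ge1$. There is a layer-$(t-1)$ class $C$ such that, with $a=\rho_{t-1}\mathbf1_C$, the expression

$$(W^ia)(u)\,\rho_{t-1+i}(v)-(W^ia)(v)\,\rho_{t-1+i}(u)$$

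is nonzero at $i=1$. It vanishes whenever $u,v$ have the same type at layer $t-1+i$. Hence their types agree at fewer than $\mu$ later layers of the parity of $t$.

Let $\sigma_t$ be the common refinement of the type partitions at positive layers $s\le t$ with $s\equiv t\pmod2$. By the previous paragraph, $\sigma_t$ differs from the layer-$t$ partition for fewer than $2\binom\nu2\mu<\nu^4/2$ values of $t$. So for more than $2\nu^4\ge3\nu\mu$ indices $j\le3\nu^4$, the triple $(\sigma_{2j},\sigma_{2j+1},\sigma_{2j+2})$ consists of the actual type partitions.

These triples refine as $j$ increases, so they take at most $3\nu$ values. One value therefore occurs at least $\mu\ge3$ times. By monotonicity, its first and third entries agree. Call it $(\pi_0,\pi_1,\pi_0)$, which gives (a).

After cross-multiplication, (b) and (c) are bilinear identities of the form above. They hold at $\mu$ layers of each parity, and hence at all positive layers. Letting $t\to\infty$ along each parity in (b) gives (d). □

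In Appendices A.3–A.5, $G$ is an admissible component of the union and all classes are restricted to $G$.

### A.3 Graphs with one type

**Lemma 9.** *If $G$ is not flat, then both $\pi_0$ and $\pi_1$ have at least two classes on $G$.*

*Proof.* Suppose that one of them has a single class. By (c), $W^tf$ has rank one for some $t\ge1$. Since $W$ is injective on its range, $Wf$ has rank one. Its rows have a common support containing every attribute in $G$. The row of a leaf shows that there are exactly two attributes. A single edge is flat, so assume that $G$ has at least three vertices.

In the row of a leaf, the leaf's own attribute has the larger weight. All leaves therefore have the same attribute $a$. Their neighbours have the other attribute $b$ and a common closed degree $d$, determined by the ratio of the two weights. Define

$$z(y)=\begin{cases}-\sqrt{2/d_y}&\text{if }y\text{ has attribute }a,\\ \sqrt{d/d_y}&\text{if }y\text{ has attribute }b.\end{cases}$$

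Proportionality of the rows gives $\sum_{y\in N[x]}z(y)=0$ for every $x$. The set where $z$ is an integer is consequently closed. It contains the leaves, so it contains every vertex.

It follows that every $a$-vertex is a leaf. Every $b$-vertex needs a neighbour with negative $z$, so it is adjacent to a leaf, has closed degree $d$, and has $z=1$. Exactly half of its closed neighbourhood then consists of leaves. Thus $G$ is flat. □

### A.4 Removing the weights

Assume that $G$ is not flat. Call a leaf *merged* if it shares a class with its neighbour in one of the two partitions. For a set $S$, write $N[S]=\bigcup_{x\in S}N[x]$.

**Lemma 10.** *Let a leaf $v$ and its neighbour $u$ lie in $C\in\pi_\varepsilon$. Let $A,B\in\pi_{\varepsilon+1}$ be the classes of $v,u$, respectively. Then:*

1. *$N[A]\subseteq C$ and $A\ne B$. For $x\in C$, half of $N[x]$ lies in $A$ and half in $B$.*
2. *For $b\in B$, the proportion of $N[b]$ in $C$ is a constant $\theta\in(1/2,1)$. In particular, $B$ contains no leaf.*
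3. *Each $y\in N[B]\setminus C$ has more than half of $N[y]$ in $B$.*
4. *Some $x_0\in B\cap C$ has exactly one neighbour outside $C$, and all its neighbours in $A$ are leaves.*

*Proof.* Apply (d) to the two classes of $v$. This gives $N[A]\subseteq C$ and $N[C]\subseteq A\cup B$. It also shows that $\theta$ is constant on $B$. If $\theta=1$, then $N[C]\subseteq A\cup B\subseteq C$, so $C$ is all of $G$. This contradicts Lemma 9. Hence $\theta<1$ and $A\ne B$, and the profile of $v$ gives the rest of (1).

The set $N[u]\cap C$ contains both $N[u]\cap A$ and $u$. Thus $\theta>1/2$, proving (2).

For (3), the $\pi_\varepsilon$-class of $y$ meets the closed neighbourhood of a vertex of $B$. By (d), it meets $N[u]$, necessarily at a vertex $z\in B\setminus C$. This vertex has no neighbour in $A$, so $N[z]\cap C\subseteq B$. At least a proportion $\theta$ of $N[z]$ therefore lies in $B$. By (d), the same holds for $y$.

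For (4), let $F$ consist of $B\setminus C$ and the non-leaves of $A$. This set is nonempty and contains no leaf. Since $G$ is leaf-forced, some $x_0\notin F$ has exactly one neighbour in $F$.

If $x_0\notin C$, then $x_0\in N[B]\setminus(A\cup B)$, and it has no neighbour in $C$. By (3), it has at least two neighbours in $B\setminus C$, a contradiction. If $x_0\in A$, it is a leaf whose neighbour lies in $B\cap C$, again a contradiction. Hence $x_0\in B\cap C$. Since $\theta<1$, it has a neighbour in $B\setminus C$, and this is its only neighbour in $F$. □

**Lemma 11.** *On $G$, the function $\rho_t$ is $\pi_t$-measurable for every $t\ge1$. In the situation of Lemma 10, $A$ consists of leaves, and all vertices of $B\cap C$ have one closed degree $d$, with $\theta=1-1/d$.*

*Proof.* Let $E_t$ average over the classes of $\pi_t$ with weights $d_v$. By (d) and self-adjointness, $WE_t=E_{t+1}W$. Put

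$$r_t=(I-E_t)\rho_t=W^tr_0,\qquad s_t=r_t/\rho_t.$$

Both functions tend to zero. By (b), for $K\in\pi_t$ we have $W(\rho_t\mathbf1_K)=g\rho_{t+1}$ with $g$ measurable for $\pi_{t+1}$. Applying $I-E_{t+1}$ gives $W(r_t\mathbf1_K)=gr_{t+1}$. Therefore, whenever $K$ meets $N[x]$ and $t\ge1$,

$$s_{t+1}(x)=\frac{\sum_{y\in N[x]\cap K}\rho_t(y)s_t(y)}{\sum_{y\in N[x]\cap K}\rho_t(y)}. \tag{5}$$

Let $Z$ be the set of vertices at which $r_t$ vanishes for all $t\ge1$. Vanishing for all large $t$ is enough, because $r_t(x)$ is a combination of powers of nonzero eigenvalues. The identity $r_{t+1}=Wr_t$ shows that $Z$ is closed. It remains to show that $Z$ contains every leaf.

If a leaf $v$ is not merged, its class meets $N[v]$ only in $v$, in both partitions. Equation (5) gives $s_{t+1}(v)=s_t(v)$, so $v\in Z$.

Now take a merged leaf and use the notation of Lemma 10. Suppose that $x\in B\cap C$ has only leaves as neighbours in $A$, and let $w$ be one of them. For $t\equiv\varepsilon+1$, equation (5) at $w$, with classes $A$ and $B$, gives

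$$s_t(w)=s_t(x)=s_{t+1}(w).$$

This holds for each such $w$. Equation (5) at $x$, with class $A$, thus gives $s_{t+1}(x)=s_t(x)$. One layer later, equation (5) at $w$ with class $C$ gives $s_{t+2}(w)=s_t(w)$. Hence $s_t(w)$ is eventually constant, and $w\in Z$.

Apply this to the vertex $x_0$ of Lemma 10 and one of its leaves $w\in A$. Put $d=d_{x_0}$, so that $\theta=1-1/d$. Every closed degree in $B$ is then a multiple of $d$. Since $r_1(w)=0$,

$$\tfrac12\big(2^{-1/2}+d^{-1/2}\big)=\rho_1(w)=(WE_0\rho_0)(w). \tag{6}$$

Write $\bar\rho(S)$ for the $d_v$-weighted mean of $\rho_0$ on $S$. If $\varepsilon=1$, the right side of (6) is $\frac12(\bar\rho(A)+\bar\rho(B))$. If $\varepsilon=0$, it is

$$\bar\rho(C)=\tfrac12\big(\bar\rho(A)+\bar\rho(B\cap C)\big),$$

because counting closed-neighbourhood incidences gives $\sum_{a\in A}d_a=\frac12\sum_{x\in C}d_x$.

We have $\rho_0\le2^{-1/2}$ on $A$ and $\rho_0\le d^{-1/2}$ on $B$. Equality in (6) forces all of $A$ to be leaves and all of $B\cap C$ to have closed degree $d$. The argument for $x$ above now applies to the neighbour of the original merged leaf, so that leaf also belongs to $Z$. □

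Lemma 11 and (c) show that $Wf$ is measurable. Also, at the layers in (a), the type in (4) is now determined by the profile. We thus have two further properties on $G$.

- **(e)** *$Wf$ is $\pi_1$-measurable.*
- **(f)** *Vertices with the same $\pi_t$-profile lie in the same class of $\pi_{t+1}$.*

### A.5 Recognizing leaves

If $v$ is a leaf with a non-leaf neighbour $u$, then

$$2(Wf)(v)=x_v/\sqrt2+x_u/\sqrt{d_u} \tag{7}$$

determines both $f_v$ and $f_u$. Its coordinate sum gives $d_u$, and the two coefficients differ.

**Lemma 12.** *If at least half of $N[x]$ consists of leaves and $N[y]$ contains no leaf, then $\rho_1(x)\ne\rho_1(y)$. The vertices may lie in different admissible graphs.*

*Proof.* The numbers $q^{-1/2}$, for squarefree positive integers $q$, are linearly independent over $\mathbb Q$ (Besicovitch, 1940). The coefficient of $2^{-1/2}$ in $d^{-1/2}$ is $1/j$ if $d=2j^2$, and zero otherwise.

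This coefficient is at least $1/2$ in $\rho_1(x)$ and at most $1/2$ in $\rho_1(y)$. If the two values were equal, every vertex of $N[y]$ would have closed degree eight. But then $\rho_1(y)=8^{-1/2}<\rho_1(x)$. □

**Lemma 13.** *If $G$ is not flat and has a merged leaf, then it is alternating.*

*Proof.* By Lemmas 10 and 11, each $x\in B\cap C$ has closed degree $d=2m\ge4$, has $m$ leaves in $A$, and has one neighbour $z\in B\setminus C$. The neighbours of $z$ in $C$ lie in $B$. Parts (2) and (3) of Lemma 10 then show that $N[z]$ contains no leaf. Lemma 12 gives $\rho_1(x)\ne\rho_1(z)$. So $B$ is not a class of $\pi_1$, and $\varepsilon=1$.

Thus $Wf$ is constant on $C$. By (7), $f$ is constant on $A$ and on $B\cap C$. For a leaf $w$ of $x$, the equality $(Wf)(x)=(Wf)(w)$ reads

$$\frac{mf_w+(m-1)f_x+f_z}{2m}=\frac{f_w+f_x}{2}.$$

Hence $f_z=f_x$. In particular, $z$ has closed degree $d$, and all its $d-1=\theta d$ neighbours lie in $B\cap C$. By connectivity, we have described the whole graph. Its two attributes differ by admissibility. □

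### A.6 Forcing the partitions to agree

**Lemma 14.** *Consider one non-flat admissible graph, or a disjoint union of two. Suppose that (d), (e) and (f) hold and that no leaf is merged. Then $\pi_0=\pi_1$, this partition is equitable, and $f$ is constant on its classes.*

*Proof.* We first show that no class contains both a leaf $v$ and a non-leaf $y$. Suppose that they share a class of $\pi_{t+1}$ and that $y$ has a leaf neighbour $w$. By (d), the $\pi_t$-profile of $y$ is that of $v$, with weight $1/2$ on each of two classes. The vertices $w,y$ lie in different $\pi_t$-classes, so $w$ has this profile too. Property (f) makes $w$ merged, a contradiction.

If $v,y$ share a class of $\pi_1$, then (e) and Lemma 12 supply such a neighbour $w$. Hence the leaves form a union of $\pi_1$-classes. If $v,y$ share a class of $\pi_0$, their common $\pi_1$-profile now supplies $w$. This proves the first claim.

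Two leaves in one class of either partition have equal profiles for the other partition. Each such profile involves exactly one class of leaves, namely the leaf's own class. The partitions therefore agree on leaves. By (e) and (7), $f$ is constant on each leaf class.

Let $Z$ be the union of all sets that are classes of both partitions and on which $f$ is constant. It contains the leaves. Suppose that a vertex $x$ in such a class $K$ has exactly one neighbour $y\notin Z$.

Every $x'\in K$ has the same degree and the same two profiles as $x$. Thus $x'$ has exactly one neighbour $y'\notin Z$, and $y'$ shares both classes of $y$. Subtracting the contributions of $Z$ from $(Wf)(x')=(Wf)(x)$ gives $f_{y'}=f_y$.

Conversely, every vertex in either class of $y$ lies outside $Z$ and, by (d), has a neighbour in $K$. It is therefore one of these vertices $y'$. The two classes of $y$ coincide and $f$ is constant on them, contradicting $y\notin Z$.

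So $Z$ is closed and contains every vertex. Constant degrees and profiles make the common partition equitable. □

### A.7 Proofs of the main theorems

*Proof of Theorem 3.* Section 5 shows that flat and alternating graphs are exceptions. For any other admissible $G$, apply Lemma 8 to $G$ alone. By Lemmas 11, 13 and 14, its type partition at some layer at most $6n^4$ is equitable and respects attributes. It therefore refines the stable colouring. Types are functions of stable colours, so the two partitions are equal.

Each $\rho_t$ is constant on stable classes. Whenever the type partition is stable, the next type in (4) and the profile thus determine each other. By (f), distinct classes have distinct profiles, so the partition persists at all later layers. Lemma 7 identifies types with state directions. □

**Lemma 15.** *If admissible graphs $G,H$ with at most $n$ vertices share a type at a layer $L\ge100n^4$, then $G\equiv H$.*

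*Proof.* It suffices to find a shared stable colour. Connectivity then makes all colours shared, and counting the edges between adjacent colours determines their proportions.

Apply Lemma 8 to $G\sqcup H$. The layers in (a) are at most $96n^4+2\le L$, so some class meets both graphs. By (d), connectivity and the inclusion $v\in N[v]$, every class of both partitions meets both graphs. In particular, $G$ and $H$ have the same set of layer-one types.

**Exceptional graphs.** If $G$ is flat, each partition has one class, so $H$ is flat by Lemma 9. The layer-one type has weight ratio $\sqrt m:1$ between the leaf and inner attributes. It determines $m$ and both attributes, up to exchanging the ends of the edge when $m=1$. Hence $G\equiv H$. The same holds if $H$ is flat.

Suppose that neither graph is flat and that $G$ has a merged leaf. Some profile is then concentrated on one class, and it also occurs in $H$. If $H$ had no merged leaf, Lemma 14 would make its two partitions equal. The concentrated profile would give a class containing all its neighbours, contrary to Lemma 9. Both graphs are therefore alternating by Lemma 13. Their layer-one types are the point mass on the inner attribute and the mixture with ratio $\sqrt m:1$. These determine the parameters, so $G\equiv H$. The case of a merged leaf in $H$ is symmetric.

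**The relative scale.** We may now assume that neither graph is flat and that no leaf is merged. Lemmas 11 and 14 apply to each graph separately. For $K\in\pi_t$ and $t\ge1$, let $R_t(K)$ be the value of $\rho_t$ on $K\cap G$ divided by its value on $K\cap H$.

Properties (b) and (d) give $R_t(K)=R_{t+1}(K')$ whenever $K'\in\pi_{t+1}$ meets $N[K]$. Thus $R_t(K)=R_{t+2}(K)$. Every such ratio consequently equals the ratio $\kappa>0$ of the limits of $\rho_t$ on the two graphs.

For $K\in\pi_0$, write $f_K,d_K$ for the values on $G$ and $f'_K,d'_K$ for the values on $H$. Properties (c) and (d) give

$$\sum_{K\in\pi_0}|N[x]\cap K|\,(f_K-\kappa f'_K)=0\qquad(x\in G). \tag{8}$$

We claim that $\kappa=1$. Otherwise, exchange the graphs if necessary so that $\kappa<1$. Let $v$ be any leaf of $G$, let $u$ be its neighbour, and let $A,B\in\pi_0$ be their classes. Equation (8) at $v$ is

$$f_A+f_B=\kappa(f'_A+f'_B). \tag{9}$$

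Since $1/\sqrt2>\kappa/\sqrt{d'_A}$, summing coordinates gives

$$1/\sqrt{d_B}<\kappa/\sqrt{d'_B}. \tag{10}$$

In particular, $d'_B<d_B$. The $\pi_1$-profile of $u$ is thus realized with a smaller denominator in $H$, so the integers $|N[u]\cap K|$, for $K\in\pi_1$, have a common factor greater than one.

The leaves of $G$ together with their neighbours form a union of classes on $G$. By the common factor, no neighbour of a leaf has exactly one neighbour outside this set. The set is closed, so every non-leaf of $G$ is adjacent to a leaf.

If $v,u$ had different attributes, the two terms on the right of (9) would occupy different coordinates. This would force $1/\sqrt2=\kappa/\sqrt{d'}$ for some $d'\ge2$, which is impossible. All four vectors in (9) therefore have the same attribute. By (10), $f_B-\kappa f'_B$ is a negative multiple of that attribute's basis vector.

The graph $G$ has two attributes, and each leaf has the attribute of its neighbour. Some non-leaf $x$ therefore has a non-leaf neighbour with a different attribute $i$. In coordinate $i$ of (8), the leaves of $x$ contribute zero. Every non-leaf contributes at most zero, and at least one contributes a negative amount. This contradiction proves $\kappa=1$.

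Now $\rho_t$ is measurable on the whole union, so (e) and (f) hold there. Lemma 14 gives an equitable partition of $G\sqcup H$ that respects attributes and whose classes meet both graphs. The graphs share a stable colour. □

*Proof of Theorem 1.* By induction in (2), each entry of $\Theta_L$ depends on its two vertices only through their stable colours. Equivalent graphs therefore collide.

For a family of pairwise inequivalent admissible graphs, Lemma 15 shows that their sets of layer-$L$ types are disjoint. By Lemma 7, their mean states are linearly independent. The Gram matrix obtained by pooling $\Sigma_L$ is thus positive definite.

By (2) and the Schur product theorem, $\Theta_L-\Sigma_L$ is positive semidefinite on the joint vertex set. Hence the Gram matrix of $k_L$ is positive definite as well. Diagonal normalization preserves this property, so no two graphs in the family collide. □
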